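\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.75in]{geometry}
\usepackage{enumitem}
\usepackage[bookmarks=false]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ac}{\mathbb{A}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\hs}{\hat{\mathfrak{s}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tay}{\mathsf{T}}
\newcommand{\bb}{\boldsymbol{\beta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

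\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Cost expansions for many partially observed agents]{Expansions of the optimal cost for many partially observed agents about a nondegenerate mean-field optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A planner controls $N$ identical finite-state agents and sees only the counts of signals that they emit. We study the optimal cost over all observation-based policies when the mean-field optimum is unique, smooth and nondegenerate and the signal rates are positive. We first prove the $N^{-1}$ correction and the central limit theorem that Palmer stated without a complete proof. This requires uniform square integrability of the asymptotically Gaussian initial fluctuations and uniqueness of the maximizer of the Hamiltonian. We show that neither condition can be dropped.

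Our main result assumes in addition that the initial states are i.i.d.\ with full support and that the rates are smooth in the state, uniformly in the control. The optimal cost then has an asymptotic expansion to all orders in integer powers of $N^{-1}$. For each $k$, a controller whose dimension does not depend on $N$ is optimal up to $O(N^{-k-1})$. The Kalman filter policy is optimal up to $O(N^{-2})$, and its loss has exactly this order in an Ising model with bounded rates.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A standard way to control a system that is observed with noise is to linearize about a planned trajectory, estimate the deviation with a Kalman filter \cite{KB}, and feed the estimate to a linear regulator. For linear-quadratic-Gaussian (LQG) problems this design is optimal \cite{Wonham}. For nonlinear problems the optimal policy depends on the whole conditional law of the state, and it is hard to say how much the design loses.

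Palmer \cite{Palmer} raised this question for $N$ finite-state agents observed through counting processes. He showed that the observations have no value in the mean-field limit, and he computed the cost of a Kalman filter policy to order $N^{-1}$. His main statement, Theorem*~4.1, asserts that no policy does better at this order and that the optimally controlled fluctuations are those of the LQG problem. The revised version of \cite{Palmer}, whose numbering we use, gives only a sketch. The obstacle is that a weak limit of controls need not be adapted to the limiting observations.

We first settle this statement in Theorem \ref{thm:CLT}. Throughout, the mean-field optimum is unique and smooth, it satisfies the second-order conditions of \cite{Palmer}, the cost is coercive uniformly in the state, and the observation rates are positive. These rates may depend on the control. We add two hypotheses: the Hamiltonian has a unique maximizer along the optimal trajectory, and the initial fluctuations are uniformly square integrable. Without either one the statement is false.

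Our main result, Theorem \ref{thm:main}, goes to every order. Suppose also that the initial states are i.i.d.\ with full support and that the rates are smooth in the state, uniformly in the control. Then the optimal cost satisfies
$$
J_N^*=J^{MF}+\frac{c_1}{N}+\frac{c_2}{N^2}+\dots+\frac{c_k}{N^k}+O(N^{-k-1})\qquad\hbox{for every }k.
$$
Each coefficient is found by solving finitely many ordinary differential equations. A recursive controller whose dimension is independent of $N$ comes within $O(N^{-k-1})$ of $J_N^*$, whereas the exact filter for agents with $l$ states has of order $N^{l-1}$ components. Under the same hypotheses the Kalman filter policy loses only $O(N^{-2})$.

With full observation, expansions in a small noise parameter go back to Fleming \cite{Fleming}, see also \cite{FS}, and open-loop controls were treated by Holland \cite{Holland}. For fully observed mean-field control, the rate $N^{-1/2}$ is proved in \cite{Cecchin} for finite state spaces, and the rate $N^{-1}$ in \cite{CJMS} for diffusions in the region where the optimizer is unique and stable. With partial observation, nearly optimal controls have been derived from diffusion limits by weak convergence \cite{KR}. First-order estimates for LQG designs about a nominal path appear in \cite{RCK}, and \cite{BJ} optimizes over policies that are affine in a Kalman estimate. For filtering without control, we mention the error bounds of Picard \cite{Picard} and the recent finite-dimensional small-noise expansions of Kurisaki \cite{K1,K2}. We do not know of an earlier expansion to all orders of the optimal cost over all policies in a partially observed problem of this type.

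Our proofs adapt several known ideas. At first order we tilt the rates so that the state is shifted while the law of the observations is almost unchanged, in the spirit of H\'ajek's convolution theorem \cite{Hajek}. At higher orders we approximate the conditional law by $e^{-N\phi}$ with $\phi$ a polynomial. This form is familiar from minimum-energy filtering \cite{Mortensen,Hijab} and from exponential projection filters \cite{BHL}. We then solve a Bellman equation in the coefficients of $\phi$ by power series, following Al'brekht \cite{Albrekht} and Fleming. The main work is to obtain error bounds that hold for every policy, and to show that no policy gains by steering the filter out of the region where the series is accurate.

We finish with two-state examples. In the Ising model of \cite{Palmer}, with bounded rates, no external field and coupling at most critical, the loss of the Kalman filter policy has exact order $N^{-2}$. In a second model we compute $c_2$ and find that information first becomes valuable at this order.

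Some related problems are not covered by our results.
\begin{itemize}
\item Deterministic initial states, and initial states on the boundary of the simplex, are allowed in Theorem \ref{thm:CLT} but not in Theorem \ref{thm:main}.
\item We do not treat several mean-field optimizers, or a control Riccati equation that blows up.
\item The horizon is fixed. We make no claim of uniformity in $T$, nor that the series converges.
\end{itemize}

\section{Many agent problem}

We use the model of \cite{Palmer} and write $h=1/N$. Each agent has a state in $\{1,\dots,l\}$. We put $d=l-1$ and identify the probability simplex with a subset $\Delta$ of $\R^d$ by dropping the last coordinate $x^l=1-\sum_{\sigma\le d}x^\sigma$. The empirical measure $\Sigma^N_t$ lies in $\Delta_N=\Delta\cap h\mathbb{Z}^d$. The control takes values in a closed set $\Ac\subset\R^m$, which may be all of $\R^m$.

When the empirical measure is $x$ and the control is $a$, an agent in state $\sigma$ moves to state $\gamma$ at rate $\beta(\sigma,\gamma,x,a)$. It emits a signal of type $\upsilon\in\{1,\dots,\tilde l\}$ at rate $\tilde\beta(\sigma,\upsilon,x,a)$. For a transition $j=(\sigma,\gamma)$ let $\nu_j\in\mathbb{Z}^d$ represent $\delta_\gamma-\delta_\sigma$, and set
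$$
\lambda_j(x,a)=x^\sigma\beta(\sigma,\gamma,x,a),\qquad \tilde b^\upsilon(x,a)=\sum_{\sigma=1}^l x^\sigma\tilde\beta(\sigma,\upsilon,x,a).
$$
Thus $\Sigma^N$ jumps by $h\nu_j$ at rate $N\lambda_j$. The observation $\Upsilon^{N,\upsilon}$ starts at zero and jumps by $h$ at rate $N\tilde b^\upsilon$. No two jumps are simultaneous. We denote by $(\cG_t)$ the filtration of $\Upsilon^N$ and by $(\cF_t)$ that of $(\Sigma^N,\Upsilon^N)$.

A \emph{policy} $\alpha$ is an $\Ac$-valued predictable functional of the observation path. The rates will be bounded, so a policy determines the law of the system. Its cost and the optimal cost are
$$
J_N[\alpha]=\EE\Big[\int_0^TL(\Sigma^N_t,\alpha_t)\,dt+G(\Sigma_T^N)\Big],\qquad J_N^*=\inf_\alpha J_N[\alpha].
$$

Put $b=\sum_j\lambda_j\nu_j$, $\Theta=\sum_j\lambda_j\nu_j\nu_j^\top$ and $\tilde\Theta={\rm diag}(\tilde b)$. Then
\begin{equation}\label{eq:Doob}
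d\Sigma^N_t=b(\Sigma^N_t,\alpha_t)\,dt+\sqrt h\,dM^N_t,\qquad d\Upsilon^N_t=\tilde b(\Sigma^N_t,\alpha_t)\,dt+\sqrt h\,d\tilde M^N_t.
\end{equation}
Here $M^N$ and $\tilde M^N$ are orthogonal martingales with jumps $O(\sqrt h)$ and predictable covariations $\Theta(\Sigma_t^N,\alpha_t)\,dt$ and $\tilde\Theta(\Sigma_t^N,\alpha_t)\,dt$. By the Burkholder--Rosenthal inequality, integrals of bounded predictable processes against them have maxima bounded in every $L^p$, $p<\infty$, uniformly in $N$ and the policy.

The letters $c,C$ denote positive constants that do not depend on $N$ or the policy. All estimates are meant for large $N$.

\section{Mean-field approximation}

The mean-field problem is to minimize $\int_0^TL(S_t,A_t)\,dt+G(S_T)$ subject to $\dot S_t=b(S_t,A_t)$, with $S_0\in\Delta$ given. We call its value $J^{MF}$. The first assumptions are those of \cite{Palmer}, with coercivity taken uniform in the state.
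\begin{enumerate}[label={\normalfont\bf A\arabic*}]
\item\label{A1} The rates $\beta,\tilde\beta$ are bounded and continuous, and $L,G$ are continuous.
\item\label{A2} The sublevel sets of $L$ in $\Delta\times\Ac$ are compact.
\item\label{A3} For each $x$ the set $\{(b(x,a),z):a\in\Ac,\ z\ge L(x,a)\}$ is convex.
\end{enumerate}

An \emph{$\epsilon$-trajectory} from $(t,x)$ is a c\`adl\`ag path in $\Delta$ with $S_t=x$, together with a measurable control, such that $|S_s-x-\int_t^sb(S_r,A_r)\,dr|\le\epsilon$ on $[t,T]$. We extend such paths by a constant to the left.

We use the classical \emph{closure property}; see \cite{Cesari} and the proof of Theorem 3.1 in \cite{Palmer}. Consider $\epsilon_i$-trajectories from $(t_i,x_i)\to(t,x)$ with $\epsilon_i\to0$ and bounded costs. Then a subsequence converges uniformly to an exact trajectory from $(t,x)$ whose cost is at most the lower limit of the costs. Indeed, the paths are uniformly close to equi-Lipschitz ones, and the occupation measures of the controls are tight by \ref{A2}. The limiting relaxed control can be replaced by an ordinary one by \ref{A3} and measurable selection.

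\subsection{Optimality Conditions}
Let $\cH(x,a,P)=P\cdot b(x,a)-L(x,a)$.
\begin{enumerate}[label={\normalfont\bf A\arabic*},start=4]
\item\label{A4} There is exactly one optimal path $S^*$. It is generated by a smooth control $A^*$ with values in the interior of $\Ac$. The data $\beta,\tilde\beta,L$ are smooth near the curve $(S_t^*,A_t^*)$, and $G$ is smooth near $S_T^*$.
\end{enumerate}
The co-state solves $-\dot P_t^*=D_x\cH(S_t^*,A_t^*,P_t^*)$ with $P_T^*=-\nabla G(S_T^*)$. Evaluating along $(S_t^*,A_t^*,P_t^*)$, we define $\Theta_t$, $\tilde\Theta_t$ and
\begin{gather*}
E_t=D_xb,\qquad B_t=D_ab,\qquad \tilde E_t=D_x\tilde b,\qquad \tilde B_t=D_a\tilde b,\\
Q_t=-\tfrac12D_{xx}\cH,\qquad V_t=-\tfrac12D_{xa}\cH,\qquad R_t=-\tfrac12D_{aa}\cH,\qquad F=\tfrac12D^2G(S_T^*).
\end{gather*}
The control Riccati equation is
\begin{equation}\label{eq:Z}
-\dot Z=E^\top Z+ZE-K^\top RK+Q,\qquad K=R^{-1}(ZB+V)^\top,\qquad Z_T=F.
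\end{equation}
By nondegeneracy of the optimum we mean the following.
\begin{enumerate}[label={\normalfont\bf A\arabic*},start=5]
\item\label{A5} For every $t\in[0,T]$, $A_t^*$ is the only maximizer of $\cH(S_t^*,\cdot,P_t^*)$ and $R_t>0$. Equation \eqref{eq:Z} has a solution on $[0,T]$.
\end{enumerate}

We always write $\xi=x-S_t^*$ and $w=a-A_t^*$, and likewise $\xi_t=\Sigma_t^N-S_t^*$ and $w_t=\alpha_t-A_t^*$. Fix $\delta_*\in(0,1]$ such that $|w|\le\delta_*$ implies $a\in\Ac$. Since $b$ is bounded, and smooth near the optimal curve, on all of $\Delta\times\Ac$ we have
\begin{equation}\label{eq:lin}
b(x,a)-b(S_t^*,A_t^*)=E_t\xi+B_tw1_{|w|\le1}+O(|\xi|^2+|w|^2\wedge1)=O(|\xi|+|w|\wedge1).
\end{equation}
The same holds for $\tilde b$ with $\tilde E,\tilde B$.

\subsection{A Quadratic Lower Bound}
For small $\eta\ge0$ let $Z^\eta,K^\eta$ solve \eqref{eq:Z} with $Q,R,F$ replaced by $Q-2\eta I$, $R^\eta=R-2\eta I$ and $F-2\eta I$. They exist on $[0,T]$ and differ from $Z,K$ by $O(\eta)$. With $v_t=\int_t^TL(S_s^*,A_s^*)\,ds+G(S_T^*)$, set
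$$
\Phi^\eta(t,x)=v_t-P_t^*\cdot\xi+\xi\cdot Z_t^\eta\xi,\qquad \cD^\eta(t,x,a)=\partial_t\Phi^\eta+b(x,a)\cdot\nabla\Phi^\eta+L(x,a).
$$
The co-state equation gives
$$
\cD^\eta=\cH(S_t^*,A_t^*,P_t^*)+D_x\cH(S_t^*,A_t^*,P_t^*)\cdot\xi-\cH(x,a,P_t^*)+\xi\cdot\dot Z^\eta_t\xi+2\xi\cdot Z_t^\eta\big(b(x,a)-\dot S_t^*\big).
$$
Write $|w|_R^2=w\cdot Rw$. Taylor expansion and \eqref{eq:Z} yield, for $x\in\Delta$ and $|w|\le\delta_*$,
\begin{equation}\label{eq:square}
\begin{aligned}
\cD^\eta(t,x,a)&=|w+K_t^\eta\xi|^2_{R_t^\eta}+2\eta(|\xi|^2+|w|^2)+O(|\xi|^3+|w|^3),\\
G(x)-\Phi^\eta(T,x)&=2\eta|\xi|^2+O(|\xi|^3).
\end{aligned}
\end{equation}
Because $\Phi^\eta$ is quadratic, the process $\Phi^\eta(t,\Sigma_t^N)+\int_0^tL(\Sigma^N_s,\alpha_s)\,ds$ has drift exactly
\begin{equation}\label{eq:drift}
\cD^{\eta,N}_t=\cD^\eta(t,\Sigma^N_t,\alpha_t)+h\tr\big(Z_t^\eta\,\Theta(\Sigma^N_t,\alpha_t)\big).
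\end{equation}

The next lemma uses global optimality to handle policies that leave a neighborhood of $S^*$.

\begin{lemma}\label{lem:global}
Assume \ref{A1}--\ref{A5}. For each small $\eta>0$ there are $\delta,c>0$ and $\delta_1\in(0,\delta_*]$, depending on $\eta$, with the following properties.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item Let $|\xi|\le\delta$. Then $\cD^\eta\ge|w+K^\eta\xi|^2_{R^\eta}+\eta(|\xi|^2+|w|^2)$ if $|w|\le\delta_1$, and $\cD^\eta\ge c$ otherwise.
\item Let $\tau\le T$ be an $(\cF_t)$-stopping time and $\varsigma=\inf\{t\ge\tau:|\xi_t|\ge\delta\}$. For large $N$ and every policy, on $\{|\xi_\tau|<\delta\}$,
$$
\EE\Big[\int_\tau^TL(\Sigma^N_t,\alpha_t)\,dt+G(\Sigma_T^N)\Big|\cF_\tau\Big]\ge\Phi^\eta(\tau,\Sigma^N_\tau)+\EE\Big[\int_\tau^{\varsigma\wedge T}\cD_t^{\eta,N}dt+c1_{\varsigma\le T}\Big|\cF_\tau\Big].
$$
\end{enumerate}
\end{lemma}

\begin{proof}
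The first bound in (i) follows from \eqref{eq:square} when $\delta$ and $\delta_1$ are small. So does $G\ge\Phi^\eta(T,\cdot)$ for $|\xi|\le\delta$. At $\xi=0$ we have $\cD^\eta=\cH(S_t^*,A_t^*,P_t^*)-\cH(S_t^*,a,P_t^*)$, which is positive for $w\ne0$. Also $\cD^\eta\to\infty$ uniformly as $|a|\to\infty$. The second bound follows by compactness after decreasing $\delta$.

Let $v(t,x)$ be the mean-field value from $(t,x)$. We claim that $v\ge\Phi^{\eta/2}$ for $|\xi|\le2\delta$ if $\delta$ is small. Otherwise there are trajectories from points $(t_i,x_i)\to(t,S_t^*)$ with costs below $\Phi^{\eta/2}(t_i,x_i)$, which tends to $v_t$. By the closure property and \ref{A4}, a subsequence approaches $S^*$ uniformly on $[t_i,T]$. These trajectories eventually lie where $\cD^{\eta/2}\ge0$ and $G\ge\Phi^{\eta/2}(T,\cdot)$. Integrating along them shows that their costs are at least $\Phi^{\eta/2}(t_i,x_i)$, a contradiction.

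The number $\xi\cdot Z_t^\eta\xi$ is the minimum of a deterministic linear-quadratic cost. Evaluating this cost at the minimizer for $\eta/2$ shows that $Z^{\eta/2}_t-Z^\eta_t$ is positive definite on $[0,T]$. After decreasing $c$, we therefore have $v\ge\Phi^\eta+3c$ where $\delta\le|\xi|\le2\delta$. By the closure property there is $\epsilon>0$ such that every $\epsilon$-trajectory from such a point costs at least $\Phi^\eta(t,x)+2c$.

On $\{|\xi_\tau|<\delta,\ \varsigma\le T\}$ we have $\delta\le|\xi_\varsigma|\le2\delta$. Given $\cF_\varsigma$, the rest of the path is an $\epsilon$-trajectory with probability at least $1-Ch/\epsilon^2$, by \eqref{eq:Doob} and Doob's inequality. Costs are bounded below, so the expected remaining cost is at least $\Phi^\eta(\varsigma,\Sigma^N_\varsigma)+c$. On $\{\varsigma>T\}$ we use $G\ge\Phi^\eta(T,\cdot)$. Integrating \eqref{eq:drift} from $\tau$ to $\varsigma\wedge T$ proves (ii).
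\end{proof}

\section{Fluctuations about the Mean-Field Limit}

We now state the conditions on the observations and the initial state.
\begin{enumerate}[label={\normalfont\bf A\arabic*},start=6]
\item\label{A6} For $x$ in a neighborhood of the path $S^*$, each $\tilde b^\upsilon(x,a)$ is bounded away from zero and Lipschitz in $x$, uniformly in $a\in\Ac$.
\item\label{A7} The variables $\fs_0^N=\sqrt N(\Sigma_0^N-S_0)$ converge in law to a centered Gaussian $\fs_0$ with covariance $\Pi_0\ge0$. The family $|\fs_0^N|^2$ is uniformly integrable, and $N\EE[\Sigma_0^N-S_0]\to\zeta_0$.
\end{enumerate}
If $\tilde\beta$ does not depend on the control, \ref{A6} is the condition $\tilde\Theta_t>0$ of \cite{Palmer}.

\subsection{The Kalman Filter Policy}
Let $\theta,\tilde\theta$ be continuous Gaussian martingales with covariations $\Theta_tdt$ and $\tilde\Theta_tdt$, such that $\fs_0,\theta,\tilde\theta$ are independent. The linearized system and its Kalman filter are
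\begin{gather}
d\fs=(E\fs+B\fa)\,dt+d\theta,\qquad d\fu=(\tilde E\fs+\tilde B\fa)\,dt+d\tilde\theta,\qquad \fu_0=0,\label{eq:LQG}\\
d\hs=(E\hs+B\fa)\,dt+\Gamma\big(d\fu-(\tilde E\hs+\tilde B\fa)\,dt\big),\qquad\hs_0=0.\label{eq:Kalman}
\end{gather}
Here $\Gamma=\Pi\tilde E^\top\tilde\Theta^{-1}$, and the error covariance starts from $\Pi_0$ and solves
\begin{equation}\label{eq:Pi}
\dot\Pi=E\Pi+\Pi E^\top-\Gamma\tilde\Theta\Gamma^\top+\Theta.
\end{equation}
We write $(\fs^*,\fu^*,\hs^*)$ for the solution with the optimal LQG feedback $\fa=-K\hs$. The LQG value, together with the effect of the initial bias, is
\begin{equation}\label{eq:c1}
c_1=-P_0^*\cdot\zeta_0+\tr(Z_0\Pi_0)+\int_0^T\tr\big(Z_t\Theta_t+K_t^\top R_tK_t\Pi_t\big)\,dt.
\end{equation}

For any policy in the $N$-agent problem, set
$$
\fs^N_t=\sqrt N\xi_t,\qquad\fa^N_t=\sqrt Nw_t1_{|w_t|\le1},\qquad\fu_t^N=\sqrt N\Big(\Upsilon_t^N-\int_0^t\tilde b(S_s^*,A_s^*)\,ds\Big).
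$$
Let $\hs^N$ solve \eqref{eq:Kalman} with inputs $\fa^N,\fu^N$. It is $(\cG_t)$-adapted. With $\pr$ the radial projection onto the ball of radius $\delta_*$, the \emph{Kalman filter policy} is
\begin{equation}\label{eq:policy}
\hat\alpha^N_t=A_t^*+\pr\big(-\sqrt h\,K_t\hs^N_{t-}\big).
\end{equation}
Apart from the projection, this is the policy of \cite[Proposition 4.2]{Palmer}.

Returning to a general policy, define the linear part of the estimation error by
\begin{equation}\label{eq:e}
d\fe^N=(E-\Gamma\tilde E)\fe^Ndt+dM^N-\Gamma\,d\tilde M^N,\qquad\fe_0^N=\fs_0^N.
\end{equation}
Let $\Xi_N=|\fs_0^N|+\sup_t|M_t^N|+\sup_t|\tilde M_t^N|$. Then $\sup_t|\fe_t^N|\le C\Xi_N$, and $\Xi_N^2$ is uniformly integrable.

We call a sequence of policies \emph{regular} if
$$
\EE\int_0^T\big(|\xi_t|^2+|w_t|^2\wedge1\big)\,dt=O(h).
$$
For a regular sequence, \eqref{eq:lin} shows that the maxima of $|\fs^N|,|\fu^N|,|\hs^N|$ are bounded in $L^2$. It also shows that $(\fs^N,\fu^N)$ solves the integrated form of \eqref{eq:LQG}, with noises $M^N,\tilde M^N$, up to errors whose maxima are $O(\sqrt h)$ in $L^1$. In particular,
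\begin{equation}\label{eq:r}
\fs^N=\hs^N+\fe^N+\fr^N,\qquad\EE\sup_t|\fr_t^N|=O(\sqrt h).
\end{equation}
The jumps of $M^N,\tilde M^N$ vanish, and their predictable covariations converge in probability. The martingale central limit theorem \cite[Theorem 7.1.4]{EK} therefore gives
\begin{equation}\label{eq:FCLT}
(\fs_0^N,M^N,\tilde M^N)\to^d(\fs_0,\theta,\tilde\theta).
\end{equation}
Independence from $\fs_0$ follows by applying that theorem after reweighting by a bounded positive continuous function of $\fs_0^N$. By \eqref{eq:Pi}, the limit law of $\fe^N_t$ is $\mathcal N(0,\Pi_t)$.

\subsection{Central Limit Theorem}
We first show that, whatever regular policies are used, the observations reveal asymptotically nothing about $\fe_t^N$. This removes the need to pass the information constraint to a weak limit.

\begin{lemma}\label{lem:indep}
Assume \ref{A1}--\ref{A7}. For a regular sequence of policies and each $t\in[0,T]$,
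$$
\EE[\fe^N_t|\cG_t]\to0\ \hbox{ in }L^2,\qquad\EE[\fe_t^N(\fe_t^N)^\top|\cG_t]\to\Pi_t\ \hbox{ in }L^1.
$$
\end{lemma}

\begin{proof}
Fix $z\in\R^d$ and solve $-\dot k=(E-\Gamma\tilde E)^\top k$ on $[0,t]$ with $k_t=z$. From \eqref{eq:Pi} and \eqref{eq:e},
\begin{equation}\label{eq:dual}
z\cdot\fe_t^N=k_0\cdot\fs_0^N+\int_0^tk\cdot dM^N-\int_0^t\Gamma^\top k\cdot d\tilde M^N,\qquad\frac{d}{ds}(\Pi k)=E\Pi k+\Theta k.
\end{equation}

We define a tilted model that uses the same policy. Multiply $\lambda_j$ by $1+\sqrt h\,\nu_j\cdot k_s$, and multiply $\tilde b^\upsilon$ by $1-\sqrt h\,(\Gamma_s^\top k_s)^\upsilon$. Reweight the initial law by $\exp((k_0\cdot\fs_0^N)\wedge n_N)$, where $n_N\to\infty$ so slowly that the normalizing constant tends to $\exp(k_0\cdot\Pi_0k_0/2)$. The likelihood ratio $\Lambda_N$ on $\cF_t$ is the initial density times the stochastic exponential of the martingale in \eqref{eq:dual}. That martingale has jumps $O(\sqrt h)$, so
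$$
\log\Lambda_N=z\cdot\fe_t^N-\tfrac12z\cdot\Pi_tz+o(1)\quad\hbox{in probability}.
$$
The $\Lambda_N$ have mean one and converge in law to a variable with mean one. Hence they are uniformly integrable. The same applies to the initial densities, so the tilted law of $\fs_0^N$ tends to $\mathcal N(\Pi_0k_0,\Pi_0)$.

We claim that the total variation distance between the observation laws of the two models tends to zero. Run two state processes together, $\Sigma$ with the original transition rates and $\Sigma'$ with the tilted ones. Both use the control computed from one observation process $\Upsilon$. For each $j$ they jump together at the smaller of their two rates, and separately at the excess rate. Couple the initial states so that $X=\sqrt N(\Sigma'-\Sigma)$ satisfies $X_0\to\Pi_0k_0$ in probability. Under $\PP_i$, $i=1,2$, let the observations have rates $N\iota_i^\upsilon$, where
$$
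\iota_1^\upsilon=\tilde b^\upsilon(\Sigma,\alpha),\qquad\iota_2^\upsilon=\tilde b^\upsilon(\Sigma',\alpha)\big(1-\sqrt h\,(\Gamma^\top k)^\upsilon\big).
$$
Then $(\Sigma,\Upsilon)$ under $\PP_1$ is the original model, and $(\Sigma',\Upsilon)$ under $\PP_2$ is the tilted model.

We work under $\PP_1$. Regularity, \eqref{eq:lin} and Gronwall's inequality show that $\sqrt N\sup_s|\Sigma'_s-S_s^*|$ is bounded in probability. Applying \eqref{eq:lin} to both processes gives
$$
X_s=X_0+\int_0^s\big(EX+\Theta(\Sigma',\alpha)k\big)\,dr+M'_s+o(1)
$$
uniformly in probability, where $M'$ is a martingale. Its predictable variation is at most $C\int_0^t\big(\sqrt h+\sum_j|\lambda_j(\Sigma',\alpha)-\lambda_j(\Sigma,\alpha)|\big)dr$, which tends to zero in probability. By \eqref{eq:dual}, $X\to\Pi k$ uniformly in probability.

It follows that $\sqrt N(\iota_2-\iota_1)$ tends in $ds\otimes\PP_1$-measure to $\tilde E\Pi k-\tilde\Theta\Gamma^\top k=0$. It is bounded by $C(1+|X|)$ while both states are in a small tube about $S^*$ where \ref{A6} applies. Hence $N\int_0^t|\iota_2-\iota_1|^2ds\to0$ in probability.

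Stop when this integral reaches $\epsilon$ or one of the states leaves the tube. The relative entropy of the stopped laws is the $\PP_1$-expectation of
$$
N\int\sum_\upsilon\Big(\iota_1^\upsilon\log\frac{\iota_1^\upsilon}{\iota_2^\upsilon}-\iota_1^\upsilon+\iota_2^\upsilon\Big)ds\le N\int\sum_\upsilon\frac{(\iota_1^\upsilon-\iota_2^\upsilon)^2}{\iota_2^\upsilon}\,ds\le C\epsilon.
$$
The $\PP_1$-probability of stopping by time $t$ tends to zero. Pinsker's inequality, followed by $\epsilon\to0$, proves the claim.

Now let $H_N$ be $\cG_t$-measurable with $|H_N|\le1$. The claim says that $\EE[H_N\Lambda_N]-\EE[H_N]\to0$. Any subsequential limit $(H,\fe)$ in law of $(H_N,\fe_t^N)$ thus satisfies
$$
\EE\big[H\exp(z\cdot\fe-\tfrac12z\cdot\Pi_tz)\big]=\EE[H]\qquad\hbox{for all }z.
$$
Differentiate once and twice at $z=0$. By uniform integrability of $|\fe_t^N|^2$, both $\EE[H_N\fe_t^N]$ and $\EE[H_N(\fe_t^N(\fe_t^N)^\top-\Pi_t)]$ tend to zero. Taking for $H_N$ the sign of an entry of the relevant conditional expectation gives both limits in $L^1$. Uniform integrability upgrades the first to $L^2$.
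\end{proof}

The upper bound is Proposition 4.2 of \cite{Palmer}. We include a short proof for the present hypotheses.

\begin{proposition}\label{prop:upper}
Assume \ref{A1}--\ref{A7}. The policies $\hat\alpha^N$ are regular, and $J_N[\hat\alpha^N]=J^{MF}+c_1h+o(h)$.
\end{proposition}

\begin{proof}
Since $|\fa^N_t|\le C|\hs_{t-}^N|$, Gronwall's inequality and \eqref{eq:lin} give
\begin{equation}\label{eq:moments}
\sup_t\big(|\fs_t^N|+|\hs^N_t|+|\fa^N_t|\big)\le C\Xi_N.
\end{equation}
This proves regularity. Now integrate \eqref{eq:drift} with $\eta=0$ and use \eqref{eq:square}. After multiplication by $N$, the cubic remainders are at most $C\Xi_N^2(1\wedge\sqrt h\,\Xi_N)$, which tends to zero in $L^1$. By \eqref{eq:r}, $\fa^N+K\fs^N-K\fe^N\to0$ in measure, and hence in $L^2(dt\otimes\PP)$ by \eqref{eq:moments}. The remaining terms converge to those of \eqref{eq:c1}.
\end{proof}

\begin{theorem}\label{thm:CLT}
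Assume \ref{A1}--\ref{A7}. Then $N(J_N^*-J^{MF})\to c_1$. For any policies with $J_N[\alpha^N]=J_N^*+o(N^{-1})$,
$$
\EE\int_0^T|\fa_t^N+K_t\hs_t^N|\,dt\to0,\qquad(\fs^N,\fu^N,\hs^N)\to^d(\fs^*,\fu^*,\hs^*)
$$
in the Skorokhod space.
\end{theorem}

\begin{proof}
Fix such policies and a small $\eta>0$. By Proposition \ref{prop:upper}, $N(J_N[\alpha^N]-J^{MF})\le c_1+o(1)$. We apply Lemma \ref{lem:global} with $\tau=0$. By \ref{A7}, $\PP(|\xi_0|\ge\delta)=o(h)$, so
\begin{equation}\label{eq:lower1}
N(J_N[\alpha^N]-J^{MF})\ge-P_0^*\cdot\zeta_0+\tr(Z_0^\eta\Pi_0)+N\EE\int_0^{\varsigma\wedge T}\cD_t^{\eta,N}dt+cN\PP(\varsigma\le T)-o(1).
\end{equation}
Part (i) of that lemma now shows that $\PP(\varsigma\le T)=O(h)$ and that the sequence is regular.

Let $O_N$ be the set of times and outcomes with $t<\varsigma$, $|w_t|\le\delta_1$ and $|\fr_t^N|\le h^{1/4}$. The $dt\otimes\PP$-measure of its complement tends to zero. The process $\mathfrak b^N=\fa^N+K^\eta\hs^N$ is $(\cG_t)$-adapted and bounded in $L^2(dt\otimes\PP)$. By part (i) and \eqref{eq:r},
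\begin{align*}
N\EE\int_0^{\varsigma\wedge T}\cD^\eta\,dt&\ge\EE\int_0^T1_{O_N}|\mathfrak b^N+K^\eta\fe^N|^2_{R^\eta}dt-o(1)\\
&=\EE\int_0^T\Big(1_{O_N}|\mathfrak b^N|^2_{R^\eta}+2\mathfrak b^N\cdot R^\eta K^\eta\fe^N+|K^\eta\fe^N|^2_{R^\eta}\Big)dt-o(1).
\end{align*}
We removed the indicator from the last two terms using uniform integrability of $|\fe^N|^2$. The cross term tends to zero by Lemma \ref{lem:indep}. Let $c_1^\eta$ be \eqref{eq:c1} with $Z^\eta,K^\eta,R^\eta$ in place of $Z,K,R$. Then \eqref{eq:lower1} gives
$$
N(J_N[\alpha^N]-J^{MF})\ge c_1^\eta+\EE\int_0^T1_{O_N}|\mathfrak b^N|^2_{R^\eta}dt-o(1).
$$
As $\eta\to0$ we have $c_1^\eta\to c_1$, which proves the limit of the cost.

The same inequality and Cauchy--Schwarz show that
$$
\limsup_N\EE\int_0^T|\fa^N+K\hs^N|\,dt\le C|c_1-c_1^\eta|^{1/2}+C\eta,
$$
with $C$ independent of $\eta$. The left side is therefore zero. Thus $(\fs^N,\fu^N,\hs^N)$ solves the closed-loop linear system up to errors that vanish uniformly in probability. Its convergence follows from \eqref{eq:FCLT}.
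\end{proof}

\section{Corrections of Higher Order}

Beyond first order, the cost depends on finer properties of the initial law. We replace \ref{A7} by the following assumption, which implies it with $\zeta_0=0$ and $\Pi_0>0$.
\begin{enumerate}[label={\normalfont\bf A\arabic*},start=8]
\item\label{A8} The initial states of the agents are i.i.d.\ with law $S_0$, and $S_0^\sigma>0$ for $\sigma=1,\dots,l$. For $x$ in a neighborhood of the path $S^*$, the functions $\lambda_j$ and $\tilde b^\upsilon$ have $x$-derivatives of every order, each bounded uniformly in $a\in\Ac$.
\end{enumerate}
We assume \ref{A1}--\ref{A6} and \ref{A8} throughout this section. The rates are bounded, so $S^*$ stays in the interior of $\Delta$. Also $\Pi_t>0$ on $[0,T]$. We fix an integer $n\ge9$, on which constants may depend, and put
$$
\rho=h^{1/4}.
$$

\subsection{A Polynomial Filter}
Let $\mathcal P$ be the space of polynomials in $\xi\in\R^d$ of degree at most $n$ that vanish at zero, with a Euclidean norm. For a smooth function $\Psi(\xi)$, let $\Tay\Psi\in\mathcal P$ be its Taylor polynomial of degree $n$ at zero, without the constant term. We use $\nabla$ for derivatives in $\xi$ and $D$ for derivatives in $\phi\in\mathcal P$.

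Stirling's series, applied to the multinomial law, gives
\begin{equation}\label{eq:Stirling}
\PP(\Sigma_0^N=x)=C_N\exp\big(-NI(x,h)+O(h^n)\big)
\end{equation}
uniformly for $x\in\Delta_N$ near $S_0$. Here $I$ is smooth in $x$ and polynomial in $h$, and $I(x,0)=\sum_{\sigma=1}^lx^\sigma\log(x^\sigma/S_0^\sigma)$. Set $\phi^0(h)=\Tay I(S_0+\cdot,h)$. The polynomial $\phi^0(0)$ has no linear part, and its Hessian at zero is $\Pi_0^{-1}$.

Given $(t,\phi,a,h)$, and with $x=S_t^*+\xi$, define
$$
\cK(\xi)=\sum_j\Big(\lambda_j(x-h\nu_j,a)\,e^{(\phi(\xi)-\phi(\xi-h\nu_j))/h}-\lambda_j(x,a)\Big)-\sum_\upsilon\big(\tilde b^\upsilon(x,a)-1\big)-\dot S_t^*\cdot\nabla\phi(\xi),
$$
$$
f(t,\phi,a,h)=-\Tay\cK,\qquad g_\upsilon(t,a)=-\Tay\log\tilde b^\upsilon(S_t^*+\cdot,a).
$$
The exponent in $\cK$ is a polynomial in $(\xi,\phi,h)$, so $f$ extends smoothly through $h=0$. The functions $f,g_\upsilon$ are smooth in all variables when $w$ is small. For $\phi$ in a bounded set they are bounded and Lipschitz in $(\phi,h)$, uniformly in $a\in\Ac$. For any policy, our filter is the solution of
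\begin{equation}\label{eq:phi}
d\phi_t=f(t,\phi_t,\alpha_t,h)\,dt+\sum_\upsilon g_\upsilon(t,\alpha_t)\,d\Upsilon_t^{N,\upsilon},\qquad\phi_0=\phi^0(h).
\end{equation}

We next identify its deterministic limit. If $\mu$ is a critical point of $\phi$ near zero, put
$$
\bar f(t,\phi,a)=f(t,\phi,a,0)+\sum_\upsilon\tilde b^\upsilon(S_t^*+\mu,a)\,g_\upsilon(t,a)=-\Tay\bar\cK,
$$
where
$$
\bar\cK(\xi)=\sum_j\lambda_j(x,a)\big(e^{\nu_j\cdot\nabla\phi(\xi)}-1\big)-\dot S_t^*\cdot\nabla\phi(\xi)+\sum_\upsilon\Big(\tilde b^\upsilon(S_t^*+\mu,a)\log\tilde b^\upsilon(x,a)-\tilde b^\upsilon(x,a)\Big).
$$
Since $\nabla\phi(\mu)=0$,
\begin{equation}\label{eq:gradK}
\nabla\bar\cK(\mu)=\nabla^2\phi(\mu)\big(b(S_t^*+\mu,a)-\dot S_t^*\big).
\end{equation}

Let $\phi^*$ solve $\dot\phi^*_t=\bar f(t,\phi^*_t,A_t^*)$ with $\mu=0$ and $\phi_0^*=\phi^0(0)$. By \eqref{eq:gradK}, this equation preserves the polynomials without linear part. The Hessian $H_t=\nabla^2\phi_t^*(0)$ satisfies
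$$
\dot H=-E^\top H-HE-H\Theta H+\tilde E^\top\tilde\Theta^{-1}\tilde E,
$$
so $H_t=\Pi_t^{-1}$. Each homogeneous part of degree at least three solves a linear equation with a source determined by the lower degrees. Hence $\phi^*$ exists on $[0,T]$.

We write $y=\phi-\phi_t^*$. For small $y$, the polynomial $\phi$ is uniformly convex on a fixed ball about zero. Its minimizer $\mu(\phi)=O(|y|)$ in that ball is smooth in $\phi$, and from now on $\mu$ denotes this point. Implicit differentiation and \eqref{eq:gradK} give, uniformly in $a\in\Ac$,
\begin{equation}\label{eq:mode}
D\mu[g]=-\big(\nabla^2\phi(\mu)\big)^{-1}\nabla g(\mu),\qquad D\mu[\bar f]=b(S_t^*+\mu,a)-\dot S_t^*+O(|\mu|^n).
\end{equation}

We run the filter until
$$
\tau=T\wedge\inf\{t:|y_t|\ge\rho\},\qquad y_t=\phi_t-\phi_t^*.
$$
Then $|y_0|=O(h)$, and $|y_t|\le2\rho$ for $t\le\tau$. If $|y|\le2\rho$, then $\phi(\xi)\ge c|\xi|^2-C\rho|\xi|$ near zero. We can therefore fix $r=C_1\rho$, with $C_1$ large, such that $|\mu|\le r/2$ and
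\begin{equation}\label{eq:tail}
e^{-N\phi(\xi)}\le e^{-\sqrt N}\qquad\hbox{for }r/2\le|\xi|\le3r.
\end{equation}
Take a smooth cutoff $0\le\chi\le1$ that equals one on the unit ball and vanishes outside the ball of radius two. On $\Delta_N$ define
$$
\omega_{t,\phi}(x)=\chi(\xi/r)e^{-N\phi(\xi)},\qquad q_{t,\phi}=\omega_{t,\phi}/\|\omega_{t,\phi}\|,
$$
where $\|\cdot\|$ is the $\ell^1$ norm. A lattice point with $|\xi|=O(h)$ shows that $\|\omega_{t,\phi}\|\ge1/2$. Let $\pi_t$ be the conditional law of $\Sigma_t^N$ given $\cG_t$.

\begin{lemma}\label{lem:filter}
For every policy and every $(\cG_t)$-stopping time $\vartheta\le\tau$,
$$
\EE\|\pi_\vartheta-q_{\vartheta,\phi_\vartheta}\|\le C\rho^{n-3}.
$$
\end{lemma}

\begin{proof}
We use the reference probability form of the filter for counting observations \cite[Chapter VI]{Bremaud}. Under $\QQ$, let $Y^\upsilon=N\Upsilon^{N,\upsilon}$ be independent Poisson processes of rate $N$. Given their paths, the control is deterministic and the state is a Markov chain, with forward operator $\mathcal L_t^*$. The unnormalized filter $p_t$ starts from the law of $\Sigma_0^N$. It is multiplied by $\tilde b^\upsilon(\cdot,\alpha_t)$ at each jump of $Y^\upsilon$, and between jumps it solves
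\begin{equation}\label{eq:Zakai}
\dot p=\mathcal L_t^*p-N\sum_\upsilon\big(\tilde b^\upsilon(\cdot,\alpha_t)-1\big)p.
\end{equation}
Bayes' formula says that $\|p_t\|$ is the density of $\PP$ with respect to $\QQ$ on $\cG_t$, and that $\pi_t=p_t/\|p_t\|$.

For $t\le\tau$ put $\hat p_t=e^{u_t}\omega_{t,\phi_t}$, where $u_0$ is chosen so that $\|\hat p_0\|=1$ and
$$
du_t=N\cK(0)\,dt+\sum_\upsilon\log\tilde b^\upsilon(S_t^*,\alpha_t)\,dY^\upsilon_t.
$$
Note that $Nr^{n+1}=O(\rho^{n-3})$. By \eqref{eq:Stirling}, \eqref{eq:tail} and Hoeffding's inequality, $\|p_0-\hat p_0\|\le C\rho^{n-3}$.

Between jumps and for $|\xi|\le3r/4$, the residual of $\hat p$ in \eqref{eq:Zakai} is
$$
N\big(\cK(0)+\Tay\cK(\xi)-\cK(\xi)\big)\hat p=O(Nr^{n+1})\,\hat p.
$$
By \eqref{eq:tail}, the other points contribute at most $CN^{d+1}e^{-\sqrt N}\|\hat p\|$ to the norm of the residual. At a jump of $Y^\upsilon$, Taylor's theorem gives $\hat p_t=(\tilde b^\upsilon(\cdot,\alpha_t)+O(r^{n+1}))\hat p_{t-}$.

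A Markov forward equation contracts the $\ell^1$ norm. Hence $X_t=\|p_t-\hat p_t\|$ satisfies
$$
dX_t\le\sum_\upsilon\sum_x\big(\tilde b^\upsilon(x,\alpha_t)-1\big)|p_{t-}-\hat p_{t-}|(x)\,(dY_t^\upsilon-N\,dt)+Cr^{n+1}\|\hat p_{t-}\|\Big(N\,dt+\sum_\upsilon dY_t^\upsilon\Big).
$$
For fixed $N$, both $\|p\|$ and $\|\hat p\|$ grow at most exponentially in the number of observations. The first term is therefore a $\QQ$-martingale increment. Since $\|\hat p\|\le X+\|p\|$ and $\EE^{\QQ}\|p_{s\wedge\vartheta}\|=1$,
$$
\EE^\QQ X_{t\wedge\vartheta}\le C\rho^{n-3}\Big(1+\int_0^t\EE^\QQ X_{s\wedge\vartheta}\,ds\Big).
$$
Gronwall's inequality gives $\EE^\QQ X_\vartheta\le C\rho^{n-3}$. Finally, $\|p\|\,\|\pi-q\|\le\|p-\hat p\|+\big|\|\hat p\|-\|p\|\big|\le2X$.
\end{proof}

Averages under $q_{t,\phi}$ have expansions in integer powers of $h$.

\begin{lemma}\label{lem:Laplace}
There are linear differential operators $\mathsf L_i^\phi$, with coefficients smooth in $\phi$ near the curve $\phi^*$ and with $\mathsf L_0^\phi=1$, such that
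$$
\langle\Psi\rangle(t,\phi,h)=\sum_{i=0}^{n-1}h^i(\mathsf L_i^\phi\Psi)\big(S_t^*+\mu(\phi)\big)
$$
satisfies $q_{t,\phi}[\Psi]=\langle\Psi\rangle+O(h^n)$ for $|y|\le2\rho$. The error is uniform over functions $\Psi$ with given bounds on their derivatives near $S_t^*$.
\end{lemma}

\begin{proof}
Substitute $\xi=\mu+\sqrt h\,z$ in $\chi(\xi/r)e^{-N(\phi(\xi)-\phi(\mu))}\Psi(S_t^*+\xi)$. By uniform convexity, every $z$-derivative of this function is bounded by $Ce^{-c|z|^2}$. The lattice has mesh $\sqrt h$ in $z$. Poisson summation thus replaces $h^{d/2}$ times the lattice sum by the integral, with an error smaller than every power of $h$.

We now apply Laplace's method and expand the integrand in $\sqrt h$. The coefficient of $h^{i/2}$ is $\exp(-z\cdot\nabla^2\phi(\mu)z/2)$ times a polynomial in $z$ with the parity of $i$. Odd terms integrate to zero. Even terms are smooth in $\phi$ and linear in the derivatives of $\Psi$ at $S_t^*+\mu$. Dividing by the expansion for $\Psi=1$ proves the lemma.
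\end{proof}

\subsection{The Reduced Bellman Equation}
Let $W(t,\phi,h)$ be smooth near $\{(t,\phi_t^*,0)\}$. If the observation rates are $N\iota^\upsilon$, the generator of \eqref{eq:phi} acts by
$$
\cA^{a,\iota}W=\partial_tW+DW[f(t,\phi,a,h)]+\sum_\upsilon\iota^\upsilon\,\frac{W(t,\phi+hg_\upsilon(t,a),h)-W(t,\phi,h)}{h}.
$$
We write $\cA^a$ when $\iota=\langle\tilde b(\cdot,a)\rangle$. For small $w$, the function
$$
\cB[W](a)=\cA^aW+\langle L(\cdot,a)\rangle
$$
is smooth in $(t,\phi,a,h)$, including at $h=0$.

We give $y$ weight one and $h$ weight two. The symbol $O_i$ denotes a smooth function that is $O((|y|+|h|^{1/2})^i)$ uniformly in $t$. Equivalently, its Taylor series in $(y,h)$ has no terms of weight below $i$.

\begin{lemma}\label{lem:Bellman}
There are smooth functions
$$
W=\Phi^0\big(t,S_t^*+\mu(\phi)\big)+h\kappa_t+O_3,\qquad\bar a=A_t^*-K_t\mu(\phi)+O_2,
$$
and a number $\delta_2\in(0,\delta_*]$, with the following properties. For small $(y,h)$, the function $\cB[W]$ is uniformly convex in $a$ on $\{|w|\le\delta_2\}$, and its minimizer there is $\bar a$. Moreover,
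$$
\cB[W](\bar a)=O_n,\qquad W(T,\cdot)-\langle G\rangle=O_n.
$$
\end{lemma}

\begin{proof}
Start with $W=\Phi^0(t,S_t^*+\mu)+h\kappa_t$. By \eqref{eq:mode},
\begin{equation}\label{eq:B0}
\cB[W](a)\big|_{h=0}=\cD^0(t,S_t^*+\mu,a)+O(|\mu|^n).
\end{equation}
By \eqref{eq:square}, at $(y,w,h)=0$ this function has zero gradient in $a$ and Hessian $2R_t>0$. The implicit function theorem gives a smooth local minimizer $\bar a=A_t^*-K_t\mu+O_2$. At $h=0$, the minimum and the terminal error are both $O(|y|^3)$. Their only Taylor terms of weight below three are therefore multiples of $h$. The function $\kappa$ contributes $h\dot\kappa_t$ to the first and $h\kappa_T$ to the second, so we can choose it to make both $O_3$.

Suppose that both are $O_i$ for some $i\ge3$. We add to $W$ a polynomial $U(t,y,h)$, homogeneous of weight $i$ in $(y,h)$, with coefficients smooth in $t$. The function $\cA^aU$ and its $a$-derivatives are $O_{i-1}$. Thus the Hessian in $a$ at $(y,w,h)=0$ is unchanged, the minimizer moves by $O_{i-1}$, and the minimum changes by $\cA^{\bar a}U+O_{2i-2}$. Note that $2i-2\ge i+1$.

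At $a=\bar a$, the velocity $f+\sum_\upsilon\langle\tilde b^\upsilon\rangle g_\upsilon-\dot\phi_t^*$ vanishes when $(y,h)=0$. It therefore equals $\mathsf A_ty+O_2$ for a linear map $\mathsf A_t$. Let $\dot U$ be the time derivative at fixed $y$, and let stars denote values on the optimal curve. Then
\begin{equation}\label{eq:transport}
\cA^{\bar a}U=\dot U+DU[\mathsf A_ty]+\frac h2\sum_\upsilon\tilde b^{\upsilon*}D^2U[g_\upsilon^*,g_\upsilon^*]+O_{i+1}.
\end{equation}
The three displayed terms preserve the finite-dimensional space of polynomials of weight $i$. Cancelling the weight $i$ part of the minimum is thus a linear ordinary differential equation for $U$. Cancelling that of the terminal error prescribes $U(T)$. This problem has a smooth solution on $[0,T]$, and both errors become $O_{i+1}$. We repeat until they are $O_n$.
\end{proof}

\subsection{Expansion of the Optimal Cost}
Put $W_N=W(0,\phi^0(h),h)$. For a policy $\alpha$ define
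$$
\mathsf d_t=|\alpha_t-\bar a(t,\phi_t,h)|\wedge1,\qquad\cI[\alpha]=\EE\int_0^\tau\mathsf d_t^2\,dt,\qquad\cE=\{|y_\tau|\ge\rho\}.
$$
The following estimates compare an arbitrary policy with the feedback $\bar a$. The first says that a policy must deviate from $\bar a$ to make the exit event $\cE$ likely. The cost of this deviation outweighs anything it can gain after the exit.

\begin{proposition}\label{prop:verify}
For every policy,
\begin{align}
\rho^2\,\PP(\cE)&\le C\,\cI[\alpha]+C\rho^{n-3},\label{eq:exit}\\
J_N[\alpha]&\ge W_N+c\,\cI[\alpha]-C\rho^{n-3}.\label{eq:low}
\end{align}
If $|w_t|\le\delta_*$ for all $t$, then also
\begin{equation}\label{eq:up}
J_N[\alpha]\le W_N+C\,\cI[\alpha]+C\,\PP(\cE)+C\rho^{n-3}.
\end{equation}
\end{proposition}

\begin{proof}
In the filtration $(\cG_t)$ the observation rates are $N\iota_t$, where $\iota_t=\pi_{t-}[\tilde b(\cdot,\alpha_t)]$. Let $\epsilon_t=\rho^n+\|\pi_t-q_{t,\phi_t}\|$. Lemma \ref{lem:filter} gives
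\begin{equation}\label{eq:eps}
\EE\Big[\epsilon_\tau+\int_0^\tau\epsilon_t\,dt\Big]\le C\rho^{n-3},
\end{equation}
and Lemma \ref{lem:Laplace} gives $\iota_t=\langle\tilde b(\cdot,\alpha_t)\rangle+O(\epsilon_t)$ for almost every $t<\tau$.

We begin with \eqref{eq:exit}. Since $|w_t|\wedge1\le\mathsf d_t+C(|y_t|+h)$, the drift of $y_t$ satisfies
$$
\Big|f+\sum_\upsilon\iota^\upsilon g_\upsilon-\dot\phi^*\Big|\le C(|y|+h+\mathsf d+\epsilon).
$$
Consider $\psi(y)=\rho^2(|y|/\rho)^{2n}$. For $t<\tau$, the drift of $\psi(y_t)$ is at most
$$
C|D\psi|\,(|y|+h+\mathsf d+\epsilon)+Ch\big((|y|+h)/\rho\big)^{2n-2}.
$$
For $|y|\le\rho$ we have $|y||D\psi|=2n\psi$ and $|D\psi|^2\le4n^2\psi\le C$. The two terms containing $h$ are at most $C\psi$ if $|y|\ge\sqrt h=\rho^2$, and at most $C\rho^{2n}$ otherwise. So the drift is at most $C(\psi+\mathsf d^2+\epsilon)$. Also $\psi(y_0)\le C\rho^{2n}$, and $\psi(y_\tau)\ge\rho^2$ on $\cE$. Gronwall's inequality proves \eqref{eq:exit}.

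Next let $\mathcal C$ be the conditional expectation, given $\cG_\tau$, of the cost incurred after $\tau$, including the terminal cost. Dynkin's formula gives
\begin{equation}\label{eq:identity}
J_N[\alpha]-W_N=\EE\int_0^\tau\cB_t\,dt+\EE\big[\mathcal C-W(\tau,\phi_\tau,h)\big],\qquad\cB_t=\cA^{\alpha_t,\iota_t}W+\pi_t[L(\cdot,\alpha_t)].
\end{equation}
If $|w_t|\le\delta_2$, then $\cB_t=\cB[W](\alpha_t)+O(\epsilon_t)$. Lemma \ref{lem:Bellman} then yields
\begin{equation}\label{eq:coercive}
c\,\mathsf d_t^2-C\epsilon_t\le\cB_t\le C\,\mathsf d_t^2+C\epsilon_t.
\end{equation}
The upper bound extends to $\delta_2<|w_t|\le\delta_*$, because there $\cB_t$ is bounded and $\mathsf d_t\ge\delta_2/2$.

The lower bound extends to all controls. Indeed, \eqref{eq:mode} and the form of $W$ give, uniformly in $a\in\Ac$,
$$
\cA^aW=\cD^0(t,S_t^*,a)-L(S_t^*,a)+O(\rho).
$$
The difference $\cD^0-L$ is bounded in absolute value by a constant $C_0$. The function $L\wedge(C_0+1)$ is bounded and uniformly continuous by \ref{A2}. Replacing $L$ by this smaller function in $\cB_t$, we obtain
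$$
\cB_t\ge\cD^0(t,S_t^*,\alpha_t)\wedge1-o(1)-C\epsilon_t,
$$
where $o(1)$ is deterministic. For $|w_t|>\delta_2$, the first term is bounded below by a positive constant, by \ref{A2} and \ref{A5}.

It remains to estimate the last term of \eqref{eq:identity}. Off $\cE$ we have $\tau=T$ and $\mathcal C=\pi_T[G]=W(T,\phi_T,h)+O(\epsilon_T)$. If $|w|\le\delta_*$ throughout, then $\mathcal C$ is bounded on $\cE$, and \eqref{eq:up} follows.

For the lower bound on $\cE$ we use Lemma \ref{lem:global} with a small $\eta$. The constants $C$ below do not depend on $\eta$, although the threshold for $N$ does. Given $\cF_\tau$, the expected remaining cost is at least
$$
\Phi^\eta(\tau,\Sigma_\tau^N)-Ch-C1_{|\xi_\tau|\ge\delta}.
$$
The measure $q_{\tau,\phi_\tau}$ is supported where $|\xi|\le2r<\delta$, and there $|\Phi^\eta-\Phi^0|\le C\eta\rho^2$. Conditioning on $\cG_\tau$ and using Lemmas \ref{lem:Laplace} and \ref{lem:Bellman}, we find
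$$
\mathcal C\ge q_{\tau,\phi_\tau}[\Phi^0(\tau,\cdot)]-C(\eta\rho^2+h+\epsilon_\tau)\ge W(\tau,\phi_\tau,h)-C(\eta+\rho)\rho^2-C\epsilon_\tau.
$$
Together with \eqref{eq:eps}--\eqref{eq:coercive}, this gives
$$
J_N[\alpha]-W_N\ge c\,\cI[\alpha]-C(\eta+\rho)\rho^2\,\PP(\cE)-C\rho^{n-3}.
$$
Here $c$ comes from \eqref{eq:coercive} and does not depend on $\eta$. Insert \eqref{eq:exit}, choose $\eta$ small, and then take $N$ large. This proves \eqref{eq:low}.
\end{proof}

We can now prove the main result. Define the policy
\begin{equation}\label{eq:best}
\bar\alpha^N_t=\bar a(t,\phi_{t-},h)\ \hbox{ for }t\le\tau,\qquad\bar\alpha^N_t=A_t^*\ \hbox{ for }t>\tau.
\end{equation}
It stores only the $\binom{n+d}{d}-1$ coefficients of $\phi_t$ and whether $\tau$ has occurred.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A6} and \ref{A8}. There are constants $c_1,c_2,\dots$, with $c_1$ given by \eqref{eq:c1}, such that for every $k\ge1$
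$$
J_N^*=J^{MF}+\sum_{i=1}^kc_iN^{-i}+O(N^{-k-1}).
$$
The policy \eqref{eq:best} with $n=4k+9$ and the Kalman filter policy \eqref{eq:policy} satisfy
$$
J_N[\bar\alpha^N]-J_N^*=O(N^{-k-1}),\qquad J_N[\hat\alpha^N]-J_N^*=O(N^{-2}).
$$
\end{theorem}

\begin{proof}
For $\bar\alpha^N$ we have $|w|\le C\rho\le\delta_*$ and $\cI=0$. Hence $\PP(\cE)\le C\rho^{n-5}$ by \eqref{eq:exit}. Proposition \ref{prop:verify} gives
$$
W_N-C\rho^{n-3}\le J_N^*\le J_N[\bar\alpha^N]\le W_N+C\rho^{n-5},
$$
and $\rho^{n-5}=h^{k+1}$. The function $h\mapsto W(0,\phi^0(h),h)$ is smooth at zero, so Taylor's theorem gives the expansion. Coefficients of an asymptotic expansion are unique. Thus they do not depend on $n$, and Theorem \ref{thm:CLT} identifies the first two as $J^{MF}$ and $c_1$.

Now take $n=17$, so that $J_N^*=W_N+O(h^3)$, and run \eqref{eq:phi} under the policy $\hat\alpha^N$. By \ref{A8}, $\Xi_N$ is bounded in every $L^p$. By \eqref{eq:moments}, the maxima of $|\xi_t|$ and $|w_t|$ are $O(\sqrt h)$ in every $L^p$. Up to time $\tau$, \eqref{eq:Doob} gives
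$$
dy_t=O(|y_t|+h+|\xi_t|+|w_t|)\,dt+\sqrt h\sum_\upsilon g_\upsilon\,d\tilde M_t^{N,\upsilon}.
$$
So $\sup_{t\le\tau}|y_t|$ is also $O(\sqrt h)$ in every $L^p$. By Markov's inequality, $\PP(\cE)$ is smaller than every power of $h$. So is the probability that the projection in \eqref{eq:policy} is ever active. Proposition \ref{prop:verify} now gives
\begin{equation}\label{eq:gap}
c\,\cI[\hat\alpha^N]-Ch^3\le J_N[\hat\alpha^N]-J_N^*\le C\,\cI[\hat\alpha^N]+Ch^3.
\end{equation}

To bound $\cI[\hat\alpha^N]$ we compare $\mu_t=\mu(\phi_t)$ with the Kalman estimate. We have $\mu_0=O(h)$, and by \eqref{eq:phi},
$$
d\mu_t=D\mu[\bar f]\,dt+\sum_\upsilon D\mu[g_\upsilon]\big(d\Upsilon_t^{N,\upsilon}-\tilde b^\upsilon(S_t^*+\mu_t,\hat\alpha^N_t)\,dt\big)+O(h)\Big(dt+\sum_\upsilon d\Upsilon_t^{N,\upsilon}\Big).
$$
By \eqref{eq:mode}, $D\mu[\bar f]=E\mu+Bw+O(|y|^2+|w|^2)$, and $D\mu[g_\upsilon]$ is column $\upsilon$ of $\Gamma$ up to $O(|y|+|w|)$. The vector of increments in the first sum equals
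$$
\sqrt h\,d\fu^N-(\tilde E\mu+\tilde Bw)\,dt+O(|y|^2+|w|^2)\,dt.
$$
It also equals $\sqrt h\,d\tilde M^N+O(|\xi|+|y|)\,dt$, and we use this form to integrate the error in $D\mu[g_\upsilon]$. By Doob's inequality and the moment bounds, $\mu_t$ solves the linear equation of $\sqrt h\,\hs_t^N$ up to an error whose maximum is $O(h)$ in $L^2$. Gronwall's inequality yields
\begin{equation}\label{eq:modeKalman}
\EE\sup_{t\le\tau}\big|\mu_t-\sqrt h\,\hs_t^N\big|^2\le Ch^2.
\end{equation}
Since $\bar a=A^*-K\mu+O(|y|^2+h)$, it follows that $\cI[\hat\alpha^N]\le Ch^2$. The last assertion follows from \eqref{eq:gap}.
\end{proof}

\section{Examples}

In all examples the agents have two states, $0$ and $1$. We use the coordinate $S=x^1-x^0\in[-1,1]$ and measure fluctuations in it. Each agent reports its state at rate $\mathbf q>0$, so that $\tilde b=\frac{\mathbf q}2(1-S,1+S)$. Unless stated otherwise, the initial states are i.i.d.\ and uniform, so $S_0=0$ and $\Pi_0=1$. In each case $\Gamma_t\ne0$, and hence $\hs_t^*$ is a nondegenerate Gaussian for $t>0$.

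\subsection{Ising Model}
We take the model of \cite[Section 5.1]{Palmer} with no external field, $G=0$, and flip rates $a=(a^0,a^1)\in\Ac=[\frac12,2]^2$. Thus $b=a^0(1-S)-a^1(1+S)$ and
$$
L=\frac{1-S}{2\bb}\,a^0(\log a^0-1)+\frac{1+S}{2\bb}\,a^1(\log a^1-1)-\frac{\mathbf J}2S^2,
$$
with parameters $\bb,\mathbf J>0$.

\begin{proposition}\label{prop:Ising}
If $\bb\mathbf J\le1$, then Theorem \ref{thm:main} applies for every $T>0$, and for large $N$
$$
cN^{-2}\le J_N[\hat\alpha^N]-J_N^*\le CN^{-2}.
$$
\end{proposition}

\begin{proof}
Over all positive rates, $\cH$ is maximized at $a=(e^{2\bb P},e^{-2\bb P})$. The maximum is
$$
\bb^{-1}\big(\cosh(2\bb P)-S\sinh(2\bb P)\big)+\mathbf JS^2/2.
$$
Trajectories from zero stay in $(-1,1)$. Choose $P(S)$ with $\tanh(2\bb P)=S$. The cost of any trajectory is then at least
$$
\int_0^{S_T}P(S)\,dS-\int_0^T\Big(\bb^{-1}\sqrt{1-S_t^2}+\frac{\mathbf J}2S_t^2\Big)dt\ge-\frac T{\bb},
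$$
with equality only if $S\equiv0$. Hence $S^*=0$, $A^*=(1,1)$ and $P^*=0$. Equation \eqref{eq:Z} reads
$$
-\dot Z=-4Z-8\bb Z^2-\mathbf J/2,\qquad Z_T=0,\qquad K=4\bb Z\,(1,-1)^\top.
$$
Its solution stays between the equilibrium $(-1+\sqrt{1-\bb\mathbf J})/(4\bb)$ and zero, and $Z_t<0$ for $t<T$. The other assumptions are immediate, so the upper bound holds.

For the lower bound we follow the construction in Lemma \ref{lem:Bellman} with $n=17$. By symmetry, $\min_a\cD^0(t,S,a)$ is even in $S$, and hence $O(S^4)$. Also $G=\Phi^0(T,\cdot)$. By \eqref{eq:B0} and \eqref{eq:transport}, the restriction to $h=0$ of the correction of weight three solves a homogeneous linear equation with zero terminal value. It therefore vanishes.

Consequently, at $h=0$ the feedback $\bar a$ agrees up to $O(|y|^3)$ with the minimizer of $\cD^0(t,\mu,\cdot)$, which is $(e^{-4\bb Z_t\mu},e^{4\bb Z_t\mu})$. For a deterministic function $\ell_t$ we get
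$$
\bar a^0+\bar a^1-2=16\bb^2Z_t^2\mu^2+h\ell_t+O_3.
$$
The two components of $\hat\alpha^N$ sum to exactly $2$, so $\mathsf d_t^2\ge\frac12(\bar a^0+\bar a^1-2)^2$ for $t<\tau$. By \eqref{eq:modeKalman}, Theorem \ref{thm:CLT} and Fatou's lemma,
$$
\liminf_NN^2\,\cI[\hat\alpha^N]\ge\frac12\int_0^T{\rm Var}\big(16\bb^2Z_t^2(\hs_t^*)^2\big)\,dt>0.
$$
We conclude with \eqref{eq:gap}.
\end{proof}

\subsection{A Mixing Model}\label{sec:mixing}
Let every agent flip at a common rate $a\in[\frac12,\frac32]$, with $L=(a-1)^2$ and $G=S^2$. Then
$$
b=-2aS,\qquad S^*=0,\qquad A^*=1,\qquad B=K=0,\qquad Z_t=e^{-4(T-t)}.
$$
Theorem \ref{thm:main} applies with $J^{MF}=0$ and $c_1=1$. The covariance solves $\dot\Pi=4-4\Pi-\mathbf q\Pi^2$, so $\Pi_t<1$ for $t>0$.

The generator maps $S^2$ to $-4a(S^2-h)$. Apply Dynkin's formula to $Z_t(S^2-h)$ and put $X^N_t=N\pi_t[S^2]-1$. For every policy we obtain
$$
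J_N[\alpha]=h+\EE\int_0^T(w_t-2hZ_tX^N_t)^2dt-4h^2\int_0^TZ_t^2\,\EE[(X^N_t)^2]\,dt.
$$
Since $|b|\le3|S|$, all moments of $\fs^N$, $\hs^N$ and $\fe^N$ are bounded uniformly over policies. Policies with cost at most $h+O(h^2)$ are therefore regular.

For regular policies, Lemma \ref{lem:indep} and \eqref{eq:r} give $X^N_t=(\hs_t^N)^2+\Pi_t-1+o(1)$ in $L^2$. The limit of $\hs^N_t$ is a centered Gaussian of variance $1-\Pi_t$, so $\EE[(X^N_t)^2]\to2(1-\Pi_t)^2$. The choice $w_t=\pr\big(2hZ_t((\hs^N_{t-})^2+\Pi_t-1)\big)$ makes the first integral $o(h^2)$. Hence
$$
c_2=-8\int_0^Te^{-8(T-t)}(1-\Pi_t)^2\,dt<0.
$$
Under a deterministic control, $\EE[(\Sigma_T^N)^2]=h$, so the best such control costs exactly $h$. The observations are thus worth $|c_2|N^{-2}+O(N^{-3})$. The Kalman filter policy is constant here and captures none of this value.

\subsection{The Two Added Hypotheses}
We finally show that Theorem*~4.1 of \cite{Palmer} needs the two conditions that we added.

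For uniform integrability, modify the mixing model as follows. With probability $h$, start all agents in one state chosen by a fair coin. The limit law of $\fs_0^N$ and the value $\zeta_0=0$ are unchanged. On the rare event the expected terminal cost is at least $e^{-6T}$ under any policy. Hence $\liminf_NNJ_N^*\ge1+e^{-6T}>c_1$. To have $\Ac=\R$ as in \cite{Palmer}, let the flip rate be $a$ clipped to $[\frac12,\frac32]$, which does not change the optimal cost.

For uniqueness of the maximizer, let agents move only from $0$ to $1$, at rate one and without control. Then $S_t^*=1-e^{-t}$. Take $\Ac=\R$, $G=0$ and
$$
L(S,a)=a^2(a-1)^2+a^2(1-e^{-T}-S).
$$
The optimal control is $A^*=0$, unique up to null sets. We have $P^*=Z=0$, $R_t\ge1$ and $J^{MF}=c_1=0$. All our assumptions hold, except that $a=1$ also maximizes the Hamiltonian at the single time $T$.

Use $a=1$ on $(T-\sqrt h,T]$ if $\hs^N_{T/2}>1$, and $a=0$ otherwise. The state and the filter do not depend on the control, so
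$$
NJ_N[\alpha]\to\EE\Big[1_{\hs_{T/2}^*>1}\big(\tfrac12e^{-T}-\fs_T^*\big)\Big]=\EE\Big[1_{\hs_{T/2}^*>1}\big(\tfrac12e^{-T}-e^{-T/2}\,\hs^*_{T/2}\big)\Big]<0=c_1.
$$

\end{document}
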